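# Tight bounds for tuned chance constraints in vehicle routing with symmetric or bounded-range stochastic demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

The chance-constraint model for the vehicle routing problem with stochastic demands ignores the recourse cost. For routes that fail at most once, Fukasawa, Ota and Wan showed that this can inflate the total cost by a factor of $1+\epsilon$ at tolerance $\epsilon$, and by a factor of $2$ in the deterministic model. We study how far such factors can be improved by solving the model for every tolerance and fleet size and keeping the plan of least total cost. We assume metric costs, detour-to-depot recourse, and that no single demand exceeds the capacity. For centrally symmetric demand vectors and tolerances up to $1/2$, with the deterministic model as the endpoint, the worst-case ratio to the two-stage optimum drops from $3/2$ to exactly $2/(1+\ln\frac32)\approx1.423$. When each demand varies by at most a factor of two, the worst-case ratio to the best chance-constraint feasible plan drops from $2$ to exactly $4/(1+2\ln2)\approx1.676$. Our examples defeat all these tolerances, all fleet sizes and all tie-breaking rules at once. Tuning only one of the two parameters gives no improvement. For arbitrary scenario distributions, provided the routes involved fail at most once, the latter ratio lies between $1.676$ and $1.785$.

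*Keywords:* Routing, Stochastic programming, Chance constraints, Worst-case analysis

## 1. Introduction

The capacitated vehicle routing problem (CVRP), which goes back to Dantzig & Ramser (1959), asks for cheapest routes that serve known demands with vehicles of limited capacity. In the vehicle routing problem with stochastic demands (VRPSD), the routes are fixed before the demands are observed. A route may then *fail*, meaning that its demand exceeds the capacity. Under the *detour-to-depot* policy, the vehicle responds with a round trip to the depot from the customer where it ran out of space.

There are two standard ways to account for failures. The two-stage model (2S-VRPSD) adds the expected cost of the detours to the objective; see Gendreau et al. (1995) and, for demand scenarios, Ota & Fukasawa (2026). The chance-constraint model (CC-VRPSD) leaves the objective alone and lets each route fail with probability at most $\epsilon$; see Stewart & Golden (1983) and Dinh et al. (2018).

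Fukasawa et al. (2022), the work closest to ours, compare these models and introduce a combined one (2SCC-VRPSD), which minimizes total cost under the chance constraints. For routes that fail at most once, they prove that the CVRP loses at most a factor $2$ against 2S-VRPSD, and that CC-VRPSD loses at most a factor $1+\epsilon$ against 2SCC-VRPSD. Both factors are tight, and both compare plans from a single feasible region. Their Algorithm 1 then varies $\epsilon$ to trace a Pareto frontier, and they observe that the total cost of the CC-VRPSD solution can move in either direction.

This suggests a way around their worst-case examples: compute the whole frontier and keep its best point. The recourse cost is then only evaluated, never optimized. Juan et al. (2011) use a similar heuristic with safety stocks, and for some stochastic programs suitably chosen chance constraints lose nothing at all (Symonds, 1968). We know of no worst-case analysis of such tuning for the VRPSD. Existing worst-case results concern the choice of recourse policy (Bertazzi & Secomandi, 2020; Zhao & Xiao, 2026) or the cost of fixing the fleet size and bounding expected loads (Hoogendoorn & Spliet, 2025).

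We give this analysis for metric instances in which no single demand exceeds the capacity. Unlike Algorithm 1 of Fukasawa et al., we also allow the number of routes $k$ to be tuned. We obtain exact ratios for two classes of possibly correlated demands. For *symmetric* demands, the benchmark is the two-stage optimum. For *bounded-range* demands, which vary by at most a factor of two, the benchmark is the combined model at its best tolerance.

| Tuned parameters | Symmetric | Bounded-range |
|---|---|---|
| $\epsilon$ only (benchmark uses the same $k$) | $3/2$ | $2$ |
| $k$ only | $3$ for each $\epsilon<1/2$; $3/2$ for the CVRP | $3$ for each $\epsilon<1$ |
| $\epsilon$ and $k$ | $2/(1+\ln\frac32)$ | $4/(1+2\ln2)$ |

The last row follows from a finer tight bound. If a feasible plan has recourse cost $q$ times its first-stage cost, then tuning comes within a factor $1+2\sqrt q+O(q)$ of that plan. Without distributional assumptions, but with at most one failure per route, we prove an upper bound of $1.785$, which we do not show to be tight.

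## 2. Preliminaries

An instance has a depot $0$, a set of customers $V_+$, a capacity $C$, and positive symmetric costs $c_{vw}$ that satisfy the triangle inequality. The demand vector $d$ takes finitely many values $d^s$, each with positive probability. All data are rational and can be scaled to integers. Throughout, $0\le d^s_v\le C$. We write $u_v=\max_s d^s_v$. For a vector $w$ and a set or sequence of customers $B$, we write $w(B)=\sum_{v\in B}w_v$.

A *route* $R=(v_1,\dots,v_\ell)$ starts and ends at the depot and has travel cost $c(R)$. A *subroute* is a route formed by consecutive customers of $R$. The failure probability of $R$ is $f(R)=\mathsf P(d(R)>C)$. When $R$ is traversed in the given direction, the expected number of failures at $v_j$ is

$$y_{v_j}=\sum_{t\ge1}\mathsf P\Big(\sum_{i<j}d_{v_i}\le tC<\sum_{i\le j}d_{v_i}\Big),$$

and the expected cost of the detours is $\sum_{v\in R}2c_{0v}y_v$. The *recourse cost* $Q(R)$ is the smaller of the values for the two directions.

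We say that $R$ *fails at most once* if $d^s(R)\le2C$ for every $s$. In that case $y(R)=f(R)$. Since $2c_{0v}\le c(R)$ for every $v\in R$, such a route satisfies

$$Q(R)\le f(R)\,c(R).\tag{1}$$

A *plan* $x$ is a set of routes that partition $V_+$. Its *first-stage cost* $c(x)$ and recourse cost $Q(x)$ are sums over its routes, and its *total cost* is $z(x)=c(x)+Q(x)$.

We consider two settings. Each has a set $T$ of tolerances with supremum $\bar\epsilon$.

- **(S) Symmetric demands.** The vectors $d$ and $2\bar d-d$ have the same distribution, where $\bar d=\mathsf E[d]$. Here $T=(0,\frac12]$ and $\bar\epsilon=\frac12$. For $\epsilon<\frac12$, a route is *$\epsilon$-feasible* if $f(R)\le\epsilon$. It is $\frac12$-feasible if $\bar d(R)\le C$, so the endpoint is the deterministic model.
- **(B) Bounded-range demands.** Every customer has $\max_s d^s_v\le2\min_s d^s_v$. Here $T=(0,1)$ and $\bar\epsilon=1$. A route is *$\epsilon$-feasible* if $f(R)\le\epsilon$.

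The inclusion of feasible regions in the next lemma was noted by Fukasawa et al. (2022).

**Lemma 1.** *In either setting, an $\epsilon$-feasible route $R$ satisfies $f(R)\le\epsilon$, $u(R)\le2C$ and $Q(R)\le\epsilon\,c(R)$. In setting (S) it also satisfies $\bar d(R)\le C$.*

*Proof.* In setting (S), symmetry gives $\mathsf P(d(R)>\bar d(R))\le\frac12\le\mathsf P(d(R)\ge\bar d(R))$. Hence $f(R)<\frac12$ implies $\bar d(R)\le C$, which in turn implies $f(R)\le\frac12$. Since $2\bar d-d$ is nonnegative, $u(R)\le2\bar d(R)\le2C$. In setting (B), some scenario has $d^s(R)\le C$, so $u(R)\le2d^s(R)\le2C$. In both cases (1) applies. □

Let $X(k,\epsilon)$ be the set of plans with exactly $k$ routes, all of them $\epsilon$-feasible. A plan is *admissible* if it lies in some $X(k,\epsilon)$ with $\epsilon\in T$. Our benchmark $z^*$ is the least total cost of an admissible plan. In setting (S), Lemma 1 shows that $z^*$ is the optimal value of 2S-VRPSD for the best $k$. In setting (B), it is the optimal value of 2SCC-VRPSD for the best $k$ and $\epsilon$.

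A *sweep* selects a plan $x_{k,\epsilon}$ of minimum first-stage cost from each nonempty $X(k,\epsilon)$, $\epsilon\in T$. There are only finitely many distinct such sets. The value of the sweep is

$$z_{\rm sw}=\min_{k,\epsilon}z(x_{k,\epsilon}).$$

All bounds below, upper and lower, hold however ties are broken.

## 3. Theoretical bounds

We first show that the recourse cost of a route limits the cost of cutting it into reliable pieces. Orient $R$ so that $Q(R)=\sum_{v\in R}2c_{0v}y_v$, and for $\theta\ge0$ define

$$h_R(\theta)=\min\big\{a\ge0:\ y(\{v\in R:2c_{0v}>a\})\le\theta\big\}.$$

This function is nonincreasing and at most $c(R)$. Moreover, $h_R(\theta)>a$ if and only if $y(\{v\in R:2c_{0v}>a\})>\theta$. Therefore

$$\int_0^\infty h_R(\theta)\,d\theta=\int_0^\infty y(\{v\in R:2c_{0v}>a\})\,da=Q(R).\tag{2}$$

For a plan $x$, we put $h_x=\sum_{R\in x}h_R$.

The next proof uses two known ideas. Isolating part of a tour with two cuts comes from tour partitioning (Altinkemer & Gavish, 1987). The fact that an overloaded subroute must contain a recourse action underlies the inequalities of Ota & Fukasawa (2026).

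**Lemma 2.** *Let $R$ be a route and $\theta\ge0$. Suppose that*

*(a) $u(R)\le2C$, or*

*(b) $R$ fails at most once and $\theta\ge\frac12$.*

*Then $R$ can be cut into at most three subroutes, each with failure probability at most $\theta$, whose travel costs sum to at most $c(R)+2h_R(\theta)$. In case (a), at most one of them has positive failure probability.*

*Proof.* Every subroute $B$ satisfies $f(B)\le y(B)$, where $y$ refers to $R$. Indeed, suppose $d^s(B)>C$, and let $a$ be the demand accumulated on $R$ before $B$ in scenario $s$. Then $t=\lfloor a/C\rfloor+1$ satisfies $a\le tC<a+d^s(B)$, so $R$ fails at a customer of $B$.

Let $h=h_R(\theta)$, and call a customer $v$ *distant* if $2c_{0v}>h$. Divide $R$ into *pieces*: each maximal run of distant customers is a piece, and each other customer is a piece by itself. A piece of the first kind has $f\le y\le\theta$, and a piece of the second kind never fails.

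If $vw$ joins two pieces, then $v$ or $w$ is not distant. Cutting $R$ at $vw$ therefore increases the travel cost by

$$c_{0v}+c_{0w}-c_{vw}\le2\min\{c_{0v},c_{0w}\}\le h.$$

Give the customers weights $u$ in case (a) and $y$ in case (b). Let $B$ be the first piece at whose end the accumulated weight reaches half of the total. Let $A$ and $D$ be the possibly empty parts of $R$ before and after $B$. Each has at most half of the total weight. In case (a), $u(A),u(D)\le C$, so neither fails. In case (b), $f(A),f(D)\le y(R)/2\le\frac12\le\theta$. Cutting $R$ into $A$, $B$ and $D$ costs at most $2h$. □

Define the increasing function $\phi:[1,\infty)\to[0,\infty)$ by

$$\phi(\lambda)=\int_0^{\lambda-1}\Big(\frac{\lambda}{1+\epsilon}-1\Big)d\epsilon=\lambda\ln\lambda-\lambda+1,$$

and let

$$\alpha=\frac{1+\bar\epsilon}{1+\phi(1+\bar\epsilon)/2}=\begin{cases}2/(1+\ln\frac32)&\text{in setting (S)},\\[2pt]4/(1+2\ln2)&\text{in setting (B)}.\end{cases}$$

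**Theorem 3.** *In either setting, let $x$ be an admissible plan and $q=Q(x)/c(x)$. Then*

$$z_{\rm sw}\le\min\{1+\bar\epsilon,\ \phi^{-1}(2q)\}\cdot c(x).$$

*Moreover, $z_{\rm sw}\le\alpha z^*$.*

*Proof.* Put $\lambda=z_{\rm sw}/c(x)$. We may assume that $\lambda>1$. If $x\in X(k,\epsilon)$, then $c(x_{k,\epsilon})\le c(x)$, and Lemma 1 gives

$$z(x_{k,\epsilon})\le(1+\bar\epsilon)\,c(x).\tag{3}$$

Thus $\lambda\le1+\bar\epsilon$.

Now take any $\epsilon\in(0,\bar\epsilon)$. By Lemma 1, we may apply Lemma 2(a) with $\theta=\epsilon$ to every route of $x$. This yields a plan in some $X(k',\epsilon)$ with first-stage cost at most $c(x)+2h_x(\epsilon)$. Using Lemma 1 again,

$$z_{\rm sw}\le z(x_{k',\epsilon})\le(1+\epsilon)\big(c(x)+2h_x(\epsilon)\big).\tag{4}$$

Hence $2h_x(\epsilon)\ge\big(\frac{\lambda}{1+\epsilon}-1\big)c(x)$. Integrating over $(0,\lambda-1)$ and using (2), we obtain $2q\ge\phi(\lambda)$. This proves the first claim.

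For the second claim, take $x$ with $z(x)=z^*$. Then

$$\frac{z_{\rm sw}}{z^*}=\frac{\lambda}{1+q}\le\frac{\lambda}{1+\phi(\lambda)/2}=\frac{2}{3/\lambda-1+\ln\lambda}.$$

The last expression is increasing on $[1,3]$ and equals $\alpha$ at $\lambda=1+\bar\epsilon$. □

Since $\phi^{-1}(2q)=1+2\sqrt q+O(q)$ as $q\to0$, a sweep is nearly optimal whenever some optimal plan has a small recourse share. The same lemma bounds the price of a prescribed tolerance, and so compares models with different feasible regions.

**Theorem 4.** *In either setting, fix $\epsilon\in(0,\bar\epsilon)$. Then*

*(a) $\min_k z(x_{k,\epsilon})\le3z^*$;*

*(b) some plan in $\bigcup_kX(k,\epsilon)$ has total cost at most $3z^*/(1+\epsilon-\epsilon^2/4)$.*

*Proof.* Let $x$ be admissible with $z(x)=z^*$, and abbreviate $c=c(x)$, $Q=Q(x)$ and $h=h_x$. We have $h(\epsilon)\le c$, and $\epsilon h(\epsilon)\le Q$ by (2). The right-hand side of (4) equals

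$$(1+\epsilon)c+(2-\epsilon)h(\epsilon)+3\epsilon h(\epsilon)\le3c+3Q,$$

which proves (a).

For (b), let $z'$ be the least total cost in $\bigcup_kX(k,\epsilon)$. Apply Lemma 2(a) with any $\theta\in[0,\epsilon]$. At most one subroute of each $R\in x$ can fail, and by (1) its recourse cost is at most $\theta c(R)$. Thus $z'\le(1+\theta)c+2h(\theta)$. Taking $\theta=0$ gives $z'\le3c$, while averaging over $\theta$ gives $z'\le(1+\epsilon/2)c+2Q/\epsilon$. Consequently,

$$c+Q\ \ge\ \frac\epsilon2z'+\Big(1-\frac\epsilon2-\frac{\epsilon^2}4\Big)c\ \ge\ \frac{1+\epsilon-\epsilon^2/4}{3}\,z'.\qquad\square$$

An improvement on the factor $2$ remains possible if the distributional assumptions are replaced by a one-failure hypothesis, as in Fukasawa et al. (2022).

**Theorem 5.** *Let the scenario distribution be arbitrary, and define feasibility and sweeps as in setting (B). Let $x$ be an admissible plan. If the routes of $x$ and of the plans selected by the sweep fail at most once, then*

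$$z_{\rm sw}\le\frac{12}{5+6\ln\frac43}\,z(x)<1.785\,z(x).$$

*Proof.* Define $\lambda$ and $q$ as in Theorem 3. By (1), inequality (3) still holds, so $\lambda\le2$. We may assume that $\lambda>\frac32$. By Lemma 2(b) and (1), inequality (4) holds for $\epsilon\in[\frac12,1)$. For $\epsilon<\frac12$ we use $h_x(\epsilon)\ge h_x(\frac12)$. Then (2) gives

$$2q\ge\frac12\Big(\frac{2\lambda}3-1\Big)+\int_{1/2}^{\lambda-1}\Big(\frac\lambda{1+\epsilon}-1\Big)d\epsilon=1-\frac{2\lambda}3+\lambda\ln\frac{2\lambda}3.$$

Hence $\lambda/(1+q)\le2/\big(\frac3\lambda-\frac23+\ln\frac{2\lambda}3\big)$. This expression is increasing on $[\frac32,2]$ and takes the stated value at $\lambda=2$. □

We now turn to examples. To match Theorem 3, one instance must make (4) nearly tight at all relevant tolerances, and no choice of $k$ may help. The construction uses four kinds of customers.

- *Far* customers come in clusters of three. A cluster needs three routes when the tolerance is low.
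- *Baits* lie near the depot. Serving one on each side of a far visit saves a little distance, but causes expensive failures.
- *Anchors* and *dummies* make the number of routes adjustable without affecting this choice.

The use of tiny first-stage gains to induce failures is taken from the circle graphs of Fukasawa et al. (2022).

**Definition 6.** Let $n\ge2$ be an integer, and let $1=g_{-1}\ge g_0\ge\dots\ge g_{n-1}=0$ be rationals with common denominator $N$. Let $r\ge(3n)^n$ be an integer, and put

$$L=2rN,\qquad W=24L+1,\qquad C=48n.$$

The indices $\tau,i,s$ range over $\{0,\dots,n-1\}$. The *cluster instance* has $N(g_{\tau-1}-g_\tau)(3n)^\tau$ clusters of *type* $\tau$. A cluster $K$ of type $\tau$ has radius $r_K=r/(3n)^\tau$. With $M$ denoting the total number of far customers, the customers are as follows.

| Customers | Number | $c_{0v}$ | $d^s_v$ |
|---|---|---|---|
| far, in a cluster $K$ of type $\tau$ | $3$ per cluster | $r_K$ | $28n-2s$ if $s<\tau$; otherwise $16n-2s$ |
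| small baits of index $i$ | $2M$ for each $i$ | $2n$ | $6i$ if $s<i$; otherwise $3i$ |
| large baits of index $i$ | $2M$ for each $i$ | $2n$ | $20n+2i$ if $s<i$; otherwise $10n+i$ |
| anchors | $5nM$ | $2n$ | $26n$ |
| dummies | $W$ | $1/8$ | $0$ |

Costs between customers are $c_{vw}=c_{0v}+c_{0w}-\sigma_{vw}$, where the *saving* $\sigma_{vw}$, in the sense of Clarke & Wright (1964), is

$$\sigma_{vw}=\begin{cases}2r_K-1&\text{for two customers of the same cluster }K,\\ i+1&\text{for a far customer and a small bait of index }i,\\ n+i+1&\text{for a far customer and a large bait of index }i,\\ \frac14-\frac1W&\text{for two dummies},\\ 0&\text{otherwise.}\end{cases}$$

In setting (B), the scenarios $d^0,\dots,d^{n-1}$ are equally likely. In setting (S), we add the $n$ mirror scenarios $2d^{n-1}-d^s$ and make all $2n$ scenarios equally likely. In both cases, each scenario $s\in\{0,\dots,n-1\}$ has probability $\bar\epsilon/n$.

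The *level* of a tolerance $\epsilon\in T$ is $j=\min\{\lfloor n\epsilon/\bar\epsilon\rfloor,n-1\}$. We write $\epsilon_j=\bar\epsilon j/n$.

**Lemma 7.** *The cluster instance satisfies the assumptions of Section 2 for its setting. If $\epsilon$ has level $j$, then a route $R$ is $\epsilon$-feasible if and only if $d^j(R)\le C$.*

*Proof.* Note that $r_K\ge3n$ and that all costs are positive. The triangle inequalities involving the depot hold because $0\le\sigma_{vw}\le2\min\{c_{0v},c_{0w}\}$. For distinct customers $v,w,w'$, the inequality $c_{vw'}\le c_{vw}+c_{ww'}$ reads

$$\sigma_{vw}+\sigma_{ww'}\le2c_{0w}+\sigma_{vw'}.$$

Suppose that $v$ and $w$ lie in the same cluster or are both dummies. Then $\sigma_{ww'}=\sigma_{vw'}$, and the inequality holds. The same argument applies with $w'$ in place of $v$. In all remaining cases, the left-hand side is $0$ if $w$ is a dummy, and at most $4n\le2c_{0w}$ otherwise.

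The table shows that $d^0\ge d^1\ge\dots\ge d^{n-1}\ge d^0/2$ and that no demand exceeds $C$. This gives the bounded range in setting (B). In setting (S), the mirror scenarios lie between $0$ and $d^{n-1}$, and the distribution is symmetric about $\bar d=d^{n-1}$. By monotonicity, a route fails in at most $j$ scenarios exactly when $d^j(R)\le C$. This proves the last claim for $\epsilon<\bar\epsilon$. At the endpoint of setting (S), it follows from $\bar d=d^{n-1}$. □

Fix a level $j$. Call a cluster and its customers *heavy* if its type exceeds $j$, and *light* otherwise. By construction,

$$\sum_{K\text{ heavy}}2r_K=Lg_j,\qquad\sum_{K\text{ light}}2r_K=L(1-g_j).\tag{5}$$

In scenario $j$, a heavy customer has demand above $26n$, and a light one has demand above $14n$. A feasible route therefore contains at most one customer that is heavy or an anchor. A feasible route that contains an entire light cluster contains no other far customer, no anchor and no large bait.

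A *block* of a plan is a maximal run of consecutive customers from one cluster. A block is *clean* if it is a single heavy customer or an entire light cluster, and its route contains no other far customer. The *matching baits* of a clean block are the baits of index $j$ that are large if the block is heavy, and small if it is light. A *dummy edge* is an edge between two dummies.

**Lemma 8.** *Let $\epsilon$ have level $j$, and let $x$ minimize the first-stage cost over $X(k,\epsilon)$. If $x$ uses at least two dummy edges, then both neighbours of every clean block are matching baits. Moreover, the route of a clean block from cluster $K$ has recourse cost at least $2r_K\epsilon_j$.*

*Proof.* The first-stage cost of a plan is $\sum_v2c_{0v}$ minus the savings of its edges, where edges at the depot have saving $0$. Thus $x$ maximizes the total saving.

Let $B$ be a clean block on a route $R$. No bait with a larger saving than the matching baits fits on $R$. Indeed, a large bait never fits with a light cluster, and for $i>j$ we have

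$$(28n-2j)+(20n+2i)>C,\qquad3(16n-2j)+6i>C.$$

Suppose that some neighbour of $B$ is not a matching bait. Then placing matching baits on both sides of $B$ would increase the saving on these two edges by at least $1$. We show that this can be done while keeping exactly $k$ routes.

On every route other than $R$ that has a far customer, delete the baits that are not adjacent in $x$ to a far customer, and keep the rest of the route. These kept routes contain at most $2(M-1)$ baits, so two matching baits $b,b'$ lie outside them. Replace $R$ by $(b,B,b')$. This route is feasible, since its demand in scenario $j$ is

$$(28n-2j)+2(10n+j)=C\qquad\text{or}\qquad3(16n-2j)+6j=C.\tag{6}$$

Group the customers that are not yet placed into *items*: single anchors, single baits, and maximal runs of dummies in $x$. Let $m$ be the number of items, and let $a$ be the number of anchors among them. Let $k_0$ be the number of routes of $x$ without a far customer.

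Since $R$ has no anchor, the $a$ anchors come from distinct routes among these $k_0$. Each of the $k_0$ routes contains an item or one of $b,b'$. Hence

$$a\le k_0\le m+2.$$

Also $a\ge5nM-M\ge4nM$, which is the total number of baits. Every bait has demand at most $22n$ and so fits with an anchor, and dummies fit anywhere. The items can therefore be arranged in $a$ feasible routes. By cutting between items, they can be arranged in exactly $\min\{k_0,m\}$ feasible routes.

We now have a feasible plan with $k-2$, $k-1$ or $k$ routes. It retains every edge of $x$ with positive saving, apart from the edges at the ends of $B$, where it gains at least $1$. Cutting at most two dummy edges brings the number of routes to $k$ and loses less than $\frac12$. This contradicts the optimality of $x$ and proves the first claim.

By (6), all customers of $R$ other than $B$ and its two baits have zero demand in scenario $j$, and hence in every scenario. Consider a scenario $s<j$ and either direction of $R$. The load on reaching $B$ is that of one bait, which is at most $C$. The load after $B$ is at least $C+2(j-s)$ if $B$ is heavy, and at least $C+6(j-s)$ if $B$ is light. So the route fails inside $B$, at cost $2r_K$. These $j$ scenarios have total probability $\epsilon_j$. □

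**Theorem 9.** *The cluster instance has the following properties, where $O(1)$ is bounded independently of $r$.*

*(a) There is an admissible plan $x^\circ$ with $L\le c(x^\circ)\le L+O(1)$ and $Q(x^\circ)=L\frac{\bar\epsilon}{n}\sum_{j=0}^{n-1}g_j$.*

*(b) If $\epsilon$ has level $j$, then for every $k$, each plan in $X(k,\epsilon)$ has first-stage cost at least $L(1+2g_j)$. Each plan of minimum first-stage cost in $X(k,\epsilon)$ has total cost at least $L(1+\epsilon_j)(1+2g_j)$.*

*Proof.* For (a), use one route for each cluster, one route for all dummies, and one route for each remaining customer. This plan is feasible at level $n-1$. The route of cluster $K$ costs $2r_K+2$, the dummy route costs less than $2$, and the other routes do not depend on $r$. The route of a cluster of type $\tau$ fails once in each scenario $s<\tau$, and there are no other failures. Thus

$$Q(x^\circ)=L\sum_\tau(g_{\tau-1}-g_\tau)\frac{\bar\epsilon\tau}{n}=L\,\frac{\bar\epsilon}{n}\sum_{j=0}^{n-1}g_j.$$

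For (b), let $x\in X(k,\epsilon)$ have $b_K$ blocks from cluster $K$ and $e$ dummy edges, so that $e<W$. We bound the terms of $c(x)=\sum_v2c_{0v}-\sum_{vw}\sigma_{vw}$. Cluster $K$ and its internal edges contribute $6r_K-(3-b_K)(2r_K-1)\ge2r_Kb_K$. A bait and its incident edges contribute at least $4n-2\cdot2n=0$. Therefore

$$c(x)\ge\sum_K2r_Kb_K+\frac{W-e}{4}.\tag{7}$$

Every heavy cluster has $b_K=3$, so (5) and (7) give $c(x)\ge L(1+2g_j)$.

Now let $x$ have minimum first-stage cost. If $e\le1$, then (7) gives $c(x)\ge6L$, which suffices. Otherwise Lemma 8 applies. If $b'_K$ is the number of clean blocks from $K$, we obtain

$$z(x)\ge\sum_K2r_K(b_K+\epsilon_jb'_K).\tag{8}$$

Call a light cluster *broken* if $b_K\ge2$. An unbroken light cluster is a clean block. A heavy customer is a clean block unless it shares its route with a customer of a broken cluster. If no cluster is broken, the right-hand side of (8) is therefore $L(1+\epsilon_j)(1+2g_j)$.

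Compare the general case with this value. A broken cluster $K$ increases its own term from $2r_K(1+\epsilon_j)$ to at least $4r_K$. Since $\epsilon_j\le1-1/n$, this is a gain of at least $2r_K/n$. The cluster prevents at most three heavy customers from being clean. Each of them has a larger type than $K$, and hence radius at most $r_K/(3n)$. The resulting loss is at most $3\cdot2r_K/(3n)=2r_K/n$. The gains cover the losses, which proves (b). □

We can now show that both parts of Theorem 3 are tight.

**Theorem 10.** *In either setting, let $\lambda\in(1,1+\bar\epsilon]$ and $\Delta>0$. There is an instance with an admissible plan $x^\circ$ such that, for every sweep,*

$$Q(x^\circ)\le\tfrac12\phi(\lambda)\,c(x^\circ)\qquad\text{and}\qquad z_{\rm sw}\ge(\lambda-\Delta)\,c(x^\circ).$$

*In particular, there is an instance on which every sweep has $z_{\rm sw}\ge(\alpha-\Delta)z^*$.*

*Proof.* By decreasing $\lambda$ and $\Delta$ slightly, we may assume that $\lambda$ is rational. Let

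$$\gamma(\epsilon)=\frac12\max\Big\{\frac{\lambda}{1+\epsilon}-1,\ 0\Big\},$$

and take the cluster instance with $g_j=\gamma(\epsilon_j+\bar\epsilon/n)$ for $0\le j\le n-1$. This sequence is nonincreasing, is at most $\frac12$, and ends with $\gamma(\bar\epsilon)=0$. Since $\gamma$ is nonincreasing, Theorem 9(a) gives

$$Q(x^\circ)\le L\int_0^{\bar\epsilon}\gamma(\epsilon)\,d\epsilon=\tfrac12\phi(\lambda)L\le\tfrac12\phi(\lambda)\,c(x^\circ).$$

By Theorem 9(b), a plan selected at any level $j$ and for any $k$ has total cost at least

$$L\lambda\,\frac{1+\epsilon_j}{1+\epsilon_j+\bar\epsilon/n}\ge L\lambda\Big(1-\frac1n\Big).$$

Choose $n$ large, and then choose $r$ large so that $c(x^\circ)/L$ is close to $1$. This proves the first claim. The second follows by taking $\lambda=1+\bar\epsilon$ and using $z^*\le(1+\phi(\lambda)/2)\,c(x^\circ)$. □

By Lemma 1, bounded-range instances satisfy the hypotheses of Theorem 5. The best constant in that theorem is therefore at least $4/(1+2\ln2)>1.676$. It remains to show that both parameters must be tuned.

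**Theorem 11.** *Let $\Delta>0$.*

*(a) In either setting and for each $\epsilon\in(0,\bar\epsilon)$, there is an instance with $\min_kz(x_{k,\epsilon})\ge(3-\Delta)z^*$. On this instance, every plan in $\bigcup_kX(k,\epsilon)$ has total cost at least $\big(\frac3{1+\epsilon}-\Delta\big)z^*$.*

*(b) In setting (S), there is an instance with $\min_kz(x_{k,1/2})\ge(\frac32-\Delta)z^*$.*

*(c) In either setting, there is an instance with an admissible one-route plan $x$ such that $\min_\epsilon z(x_{1,\epsilon})\ge(1+\bar\epsilon-\Delta)z(x)$.*

*Proof.* For (a), take $n$ so large that the level $j$ of $\epsilon$ is at most $n-2$. Put $g_i=1$ for $i\le j$ and $g_i=0$ otherwise. By Theorem 9, $z^*\le L(1+\epsilon_j+\bar\epsilon/n)+O(1)$. Every plan that is feasible at level $j$ costs at least $3L$, and every selected plan has total cost at least $3L(1+\epsilon_j)$. Since $\epsilon_j\to\epsilon$ as $n\to\infty$, it suffices to choose $n$ and then $r$ large.

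For (b), put $g_0=\dots=g_{n-1}=0$. Then $z^*\le L+O(1)$, while every plan selected at level $n-1$ has total cost at least $L(\frac32-\frac1{2n})$.

For (c), take $C=3$ and three customers $a,b,v$ with $c_{0a}=c_{0b}=1$, $c_{ab}=2$ and $c_{0v}=c_{av}=c_{bv}=r$. All three demands equal $2$ with probability $\eta<\bar\epsilon$. In setting (S) only, all three equal $0$ with probability $\eta$. Otherwise all three equal $1$.

Whenever a single route is feasible, the unique cheapest one, up to direction, is $(a,v,b)$. Its total cost is $2r+2+2r\eta$. The admissible route $(v,a,b)$ has total cost at most $2r+5$. Let $\eta\to\bar\epsilon$ and $r\to\infty$. □

Together with (3) and Theorem 4(a), this establishes the first two rows of the table in Section 1. It also places the worst-case ratio of the combined model at tolerance $\epsilon<\bar\epsilon$, with its best $k$, between $3/(1+\epsilon)$ and $3/(1+\epsilon-\epsilon^2/4)$. For $\epsilon=0.05$, this ratio lies between $2.857$ and $2.859$.

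## 4. Conclusion

We studied how closely the chance-constraint model can approach a model that optimizes recourse, when its tolerance and fleet size are tuned to the instance. For metric instances with detour-to-depot recourse and demands at most the capacity, the worst-case ratio is exactly $2/(1+\ln\frac32)$ in setting (S) and $4/(1+2\ln2)$ in setting (B). Thus the tolerance is useful for reducing expected cost, and not only for limiting risk. However, no rule for choosing the two parameters within these ranges can replace optimizing the recourse.

Several questions remain. The best constant in Theorem 5 is only located between $1.676$ and $1.785$. Our examples use a general metric and strongly correlated demands, so the constants may be smaller for Euclidean costs or independent demands. The examples also rely on the detour-to-depot policy, and the corresponding ratios under preventive restocking are open.
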